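# Decentralized Local Search in Binary Games under Vanishing Communication: An Exact Criterion and a Self-Paced Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary programming games in which agents improve their decisions by local search and track one another by consensus over a deteriorating network. A recent theorem asserts that Decentralized Local Search (DLS) stabilizes at a pure Nash equilibrium in near-potential games with a best-response margin and strict equilibria, whenever the propagation probabilities $p_m$ have a divergent sum. We show that this is false. For networks that do not anticipate the agents' random draws, we determine exactly which sequences support the guarantee. A nonincreasing sequence does so if and only if it is not $O(m^{-a})$ for any $a>0$. We then give a self-paced variant with the same consensus update and message dimension. Under the divergent-sum condition, it stabilizes almost surely at a pure Nash equilibrium in every binary game that has one. In near-potential games with a margin and normalized costs, the cumulative propagation probability it needs is polynomial in the number of agents and in the reciprocals of the margin's slack, the mixing weight, and the search's success probability.

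## 1 Introduction

Sensor selection, target assignment, and channel allocation lead to games in which each agent chooses a constrained binary vector. Learning an equilibrium of such a game faces two obstacles. A best response is an integer program, and the decisions to which an agent responds reach it through an unreliable network.

Anonymous (2026) addresses both obstacles with DLS, which combines randomized local search, inertia, and consensus on fading-memory frequencies. Theorem 1 of that paper asserts almost-sure stabilization at a pure Nash equilibrium under four hypotheses on the game:

- It is $\delta$-near a potential game.
- Every non-equilibrium profile offers some agent a gain above $\delta$.
- Its pure equilibria are strict.
- Improvements are reachable through nearly feasible points.

The network need only propagate information in block $m$ with probability at least $p_m$, where $\sum_m p_m=\infty$.

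The proof uses a horizon and a success probability that are uniform in time. When $p_m\to0$, however, the agents must hold their decisions for longer and longer before their estimates become accurate, so this uniformity is unavailable. We show that the gap cannot be closed for DLS, and that a modified algorithm achieves much more than the original claim. We make three contributions.

**An exact communication criterion for DLS.** What DLS needs is bursts of successful communication. We give a series condition on $(p_m)$ that is necessary and sufficient for the claimed guarantee over nonanticipating networks (Theorem 1). Sufficiency extends to games that have strict equilibria and are weakly acyclic under any tie-breaking. With a suitably capped search, it needs no reachability hypothesis. When the condition fails, DLS can oscillate forever in an exact potential game.

**Convergence in every game with a pure equilibrium.** Self-Paced DLS (SP-DLS) encodes a counter in the distance between the transmitted vector and the binary decision. An agent acts only when its estimates are close enough to binary to certify that they are current. SP-DLS needs none of the four hypotheses above, and its network assumption is strictly weaker than the original one (Theorem 2(a)).

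**Finite-time and approximation guarantees.** Under the near-potential and margin hypotheses, SP-DLS satisfies an explicit time bound without knowing $\delta$ or $(p_m)$ (Theorem 2(b)). Without the margin, it stabilizes at an $\varepsilon$-equilibrium for any chosen $\varepsilon\ge\delta$. The earlier analysis claims only recurrent visits to the $\delta|\mathcal X|$-equilibria, where $\mathcal X$ is the joint decision set.

## 2 Related Work

**Inertial learning over networks.** The argument that inertia holds play fixed until beliefs catch up appears in Young (2004) and Marden et al. (2009). Swenson et al. (2018) combine it with consensus. Aydın & Eksin (2022) prove convergence in weakly acyclic games with strict equilibria, provided a repeated action is learned within a fixed time with a fixed positive probability. Aydın et al. (2021) treat near-potential games with bounded communication intervals. These communication guarantees are uniform in time. Theorem 1 uses the same holding argument and identifies how far uniformity can be relaxed.

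**Uncoupled and near-potential dynamics.** With observed actions, Hart & Mas-Colell (2006) reach a pure equilibrium whenever one exists by randomizing after a change of play. Our restart rule adapts their idea. Candogan et al. (2013) show that better and best responses converge to the $\delta|\mathcal X|$-equilibria. Accepting only large improvements in order to bound the number of moves is a standard device (e.g., Chien & Sinclair, 2011).

**Asynchrony and synchronization.** Oscillation through simultaneous responses is classical, and Jaggard et al. (2017) prove general nonconvergence results under adversarial activation. In our counterexample, activation is random and the network is independent of play. Advancing a counter after the others have caught up is the principle behind synchronizers (Awerbuch, 1985; see also Charron-Bost & Moran, 2017). Those protocols use explicit control messages or counters. SP-DLS realizes the principle through linear averaging, without extra coordinates or control over the weights.

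## 3 Binary Programming Games

There are $N\ge2$ agents. Agent $i$ has a nonempty feasible set $\mathcal X_i=\{x_i\in\{0,1\}^{K_i}:A_ix_i\le b_i\}$. Its cost $c_i$ is defined on all binary profiles and extended multilinearly to fractional ones. On $\mathcal X=\prod_i\mathcal X_i$, define the Nash gap and the $\varepsilon$-equilibrium set by

$$g(x)=\max_i\Big[c_i(x)-\min_{y_i\in\mathcal X_i}c_i(y_i,x_{-i})\Big],\qquad \mathcal X_\varepsilon=\{x\in\mathcal X:g(x)\le\varepsilon\}.$$

Thus $\mathcal X_0$ is the set of pure Nash equilibria. An equilibrium is *strict* if each agent's decision is its unique best response.

**Definition 1 (Near-potential game; Candogan et al., 2013).** The game is *$\delta$-near-potential* if some $\Phi:\mathcal X\to\mathbb R$ satisfies

$$\big|[c_i(y_i,x_{-i})-c_i(x)]-[\Phi(y_i,x_{-i})-\Phi(x)]\big|\le\delta \tag{1}$$

for all $i$, $x\in\mathcal X$, and $y_i\in\mathcal X_i$. It satisfies the *margin condition* if $g(x)>\delta$ for all $x\notin\mathcal X_0$.

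The margin condition is equivalent to Assumption 4 of Anonymous (2026).

**Definition 2 (Weak acyclicity under any tie-breaking).** The game has this property if there is $V:\mathcal X\to\{0,\dots,D\}$ such that every $x\notin\mathcal X_0$ has an agent $i=i(x)$ with $V(y_i,x_{-i})<V(x)$ for every best response $y_i$.

When best responses are unique, this is the usual best-response weak acyclicity. A near-potential game with the margin condition has the property: rank the profiles by $\Phi$ and let $i(x)$ attain $g(x)$.

## 4 Decentralized Learning Rules

Agent $j$ maintains a vector $f_j(t)\in[0,1]^{K_j}$. Agent $i$ keeps an estimate $\hat f^i_j(t)\in[0,1]^{K_j}$ of it, with $\hat f^j_j=f_j$. In step $t=0,1,\dots$, each agent chooses $x_i(t+1)$ using its time-$t$ estimates and then computes $f_i(t+1)$. The estimates follow

$$\hat f^i_j(t+1)=w^i_{j,j}(t)f_j(t+1)+\sum_{n\ne j}w^i_{j,n}(t)\hat f^n_j(t). \tag{2}$$

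This is the consensus update of Anonymous (2026), with the source term simplified.

Let $\tau$ be the first time from which $x(t)$ is constant. Play *stabilizes in* a set if $\tau<\infty$ and $x(\tau)$ belongs to that set.

### 4.1 Inertial Local Search

In DLS, agent $i$ keeps its decision with probability $\epsilon_{\rm in}\in(0,1)$, independently at each step. Otherwise it runs a search on $c_i(\cdot,\hat f^i_{-i}(t))$ and adopts the output. For a fixed $\alpha\in(0,1)$, it transmits

$$f_i(t+1)=(1-\alpha)f_i(t)+\alpha x_i(t+1). \tag{3}$$

The search of Anonymous (2026, Algorithm 1), which builds on Bertsimas et al. (2013), keeps a first-in-first-out list that initially contains the incumbent. An *expansion* removes the first point and examines its one-bit neighbors. A feasible neighbor that beats the incumbent becomes the incumbent and restarts the list. Any other neighbor is appended if it passes certain trace tests, or if an independent exploration draw succeeds, which has probability $\epsilon_{\exp}\in(0,1)$.

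### 4.2 Self-Paced Local Search

SP-DLS keeps the search and the update (2). It replaces inertia and (3). Each agent holds an integer *level* $r_i\ge1$ and transmits

$$f_i=x_i+\frac{\mathbf 1-2x_i}{r_i+2}. \tag{4}$$

Each coordinate of $f_i$ is therefore at distance $1/(r_i+2)$ from the corresponding bit.

Agent $i$ *owns* the levels $r\equiv i\pmod N$. The levels are divided into consecutive *sweeps* of length $N$. Given a target accuracy $\varepsilon\ge0$, the sweeps are arranged in stages $s=1,2,\dots$. Stage $s$ consists of:

- four *restart sweeps* with tolerance $\varepsilon$;
- then, for each $k=0,\dots,2^s-1$, a *run* of $2^s$ sweeps with tolerance $\max\{\varepsilon,k2^{-s}\}$.

**Algorithm 1: SP-DLS for agent $i$.** Start with $r_i=1$, any feasible decision, and every coordinate of $\hat f^i_{-i}(0)$ equal to $1/2$. In each step $t$:

1. **Gate.** If some coordinate of $\hat f^i_{-i}(t)$ is at distance at least $1/(r_i+1)$ from $\{0,1\}$, go to line 4.
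2. **Turn.** If $i$ owns $r_i$, form a profile $y$ from its own decision and its rounded estimates.
   - If $r_i>N$ lies in a restart sweep and $y$ differs from the profile formed at the agent's previous turn, draw a uniform point of $\{0,1\}^{K_i}$. Adopt it if it is feasible.
   - Otherwise, run the search against $y_{-i}$. Adopt its output if the cost falls by more than the tolerance of level $r_i$.
3. **Advance.** Increase $r_i$ by one.
4. **Communicate.** Apply (4) and (2).

Agents need to know $N$, their own index, and $\varepsilon$. They need no network parameters and no knowledge of $\delta$. As in DLS, estimates are exact real numbers.

## 5 Convergence Analysis

We first state the conditions on the search and on the network. Let $\mathcal F_t$ denote the history before step $t$.

**Assumption 1 (Search).** Each call uses fresh randomness and terminates. It returns either the incumbent or a feasible decision of strictly smaller estimated cost. For some $q>0$ and every input, it returns a minimizer over $\mathcal X_i$ with probability at least $q$.

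This assumption does not restrict the game. The search of Section 4.1 satisfies it when stopped after an independent geometric number of expansions (Lemma 1).

**Assumption 2 (Weights).** Each $W_j(t)=[w^i_{j,n}(t)]_{i,n}$ is row-stochastic, and its $j$th row is $e_j^\top$. In every other row $i$, the weights on $i$ and on its current in-neighbors are at least a fixed $\eta>0$, and the remaining weights are zero.

**Assumption 3 (Propagation).** For some $B\ge1$, block $m$ consists of steps $mB,\dots,(m+1)B-1$. It is *successful for $j$* if every entry in column $j$ of $W_j((m+1)B-1)\cdots W_j(mB)$ is at least a fixed $\beta>0$. Given $\mathcal F_{mB}$, this has probability at least $p_{j,m}$, where the numbers $p_{j,m}\in(0,1]$ are deterministic and $\sum_mp_{j,m}=\infty$.

Assumptions 2 and 3 are those of Anonymous (2026). To weaken the latter, put

$$\omega_j(s,t)=1-\min_i\,[W_j(t-1)\cdots W_j(s)]_{ij},\qquad \omega(s,t)=\max_j\omega_j(s,t).$$

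**Assumption 4 (Eventual tracking).** Almost surely, $\omega(s,t)\to0$ as $t\to\infty$ for every $s$.

This says exactly that (2) tracks a constant source from every starting time and all starting estimates. It follows from Assumption 3 (Lemma 2). It also allows complete graphs separated by deterministic silences of unbounded length, which Assumption 3 excludes.

A *$p$-network* satisfies Assumptions 2 and 3 with $p_{j,m}=p_m$ and is *nonanticipating*: the agents' draws in a block are independent of the pair formed by the preceding history and that block's weights. Networks independent of play are nonanticipating. Define

$$S_k(\rho)=\sum_{m_1<\dots<m_k}\rho^{\,m_k-m_1}\,p_{m_1}\cdots p_{m_k}.$$

The *burst condition* is

$$S_k(\rho)=\infty\quad\text{for all }k\ge1\text{ and }\rho\in(0,1). \tag{5}$$

**Theorem 1 (Exact criterion for DLS).** *Fix $\alpha,\epsilon_{\rm in}\in(0,1)$ and a sequence $p_m\in(0,1]$ with divergent sum. Suppose Assumption 1 holds.*

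*(a) Suppose (5) holds. Let the game satisfy Definition 2, and let all its pure equilibria be strict. Then DLS stabilizes in $\mathcal X_0$ almost surely, on every $p$-network and from every initial state.*

*(b) Suppose (5) fails, and let $\kappa\in(0,1)$. Then there are a game and a $p$-network on which DLS, started with exact estimates, is outside $\mathcal X_0$ infinitely often with probability at least $1-\kappa$. The game is an exact potential game with one unconstrained bit per agent, strict equilibria, and $g=1$ outside $\mathcal X_0$. The network has uniform weights, and its graphs are independent over time and independent of play.*

*(c) If $(p_m)$ is nonincreasing, then (5) fails if and only if $p_m=O(m^{-a})$ for some $a>0$.*

For example, $p_m=\exp(-\sqrt{\log(m+1)})$ supports the guarantee, while $p_m=(m+1)^{-0.01}$ does not. The instance in (b) meets every hypothesis of Theorem 1 of Anonymous (2026), for any $\delta\in(0,1)$, and so refutes that theorem. Covering all divergent sequences requires a change of algorithm.

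**Theorem 2 (Convergence of SP-DLS).** *Suppose Assumptions 1 and 2 hold, and run SP-DLS with accuracy $\varepsilon\ge0$. The weights may depend on play.*

*(a) Under Assumption 4, and hence under Assumption 3, play stabilizes in $\mathcal X_\varepsilon$ almost surely in every game with $\mathcal X_\varepsilon\ne\emptyset$.*

*(b) Suppose Assumption 3 holds with $p_{j,m}\ge p_m$ for all $j$. Let the game be $\delta$-near-potential, with costs in $[0,1]$ and $\mathcal X_\varepsilon\ne\mathcal X$. Suppose that*

$$\mu:=\min\{g(x):x\notin\mathcal X_\varepsilon\}-\delta>0.$$

*For $\kappa\in(0,1/2)$, put*

$$A=\frac2q\Big(\frac{4N+1}{\mu}+\log\frac1\kappa\Big),\qquad n=\lceil10NA^2\rceil.$$

*Let $M$ be any integer with*

$$\sum_{m<M}p_m\ \ge\ 2n\Big(1+\frac1\beta\log\frac{12Nn^3}{\kappa}\Big). \tag{6}$$

*Then, with probability at least $1-2\kappa$, play stabilizes in $\mathcal X_\varepsilon$ and $\tau\le BM+1$.*

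With $\varepsilon=0$, part (a) gives the conclusion claimed for DLS. Its only hypothesis on the game, the existence of a pure equilibrium, is necessary.

The condition $\mu>0$ in part (b) holds for $\varepsilon=0$ under the margin condition. It also holds automatically for $\varepsilon\ge\delta$, because $\mu>\varepsilon-\delta$. For fixed $\kappa$, the right side of (6) is $\tilde O(N^3/(\beta q^2\mu^2))$. If $p_m=(m+1)^{-a}$ with fixed $a\in(0,1)$, the time bound is therefore polynomial in $N$, $B$, $1/\beta$, $1/q$, and $1/\mu$. For these same sequences, DLS may never stabilize.

The general value of $q$ from Lemma 1 is extremely small, as one expects when best responses are NP-hard. The reachability hypothesis of Anonymous (2026) gives a better option. It provides a feasible improvement within Hamming distance $L_{\max}$ of every decision that is not a best response. SP-DLS searches only against feasible pure profiles (Lemma 4), so under that hypothesis exhaustive descent over such neighborhoods gives $q=1$.

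## 6 Examples

Two small games illustrate the scope of the theorems.

**E1: ties.** Three agents each choose a bit and pay $c_i(x)=|\{j\ne i:x_j=x_i\}|$. The number of equal pairs is an exact potential. The six nonconstant profiles are equilibria, and none is strict. The agents communicate on a fixed directed ring. Agent $i$ gives weight $w\in(0,\alpha)$ to agent $i-1$ and weight $1-w$ to itself, so Assumption 3 holds with $B=2$ and $p_{j,m}=1$.

**Proposition 1.** *In E1, under Assumption 1 and with all estimates of other agents initialized at $1/2$, DLS almost surely never stabilizes.*

Strictness therefore cannot be dropped from Theorem 1(a), even on a fixed network. SP-DLS with $\varepsilon=0$ stabilizes at an equilibrium of E1 by Theorem 2(a).

**E2: accuracy.** Matching pennies with costs in $\{0,\delta\}$ satisfies (1) with $\Phi=0$ and has $g\equiv\delta$. Hence no method can guarantee a pure $\varepsilon$-equilibrium with $\varepsilon<\delta$ in all $\delta$-near-potential games.

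## 7 Conclusion

A divergent sum of propagation probabilities lets consensus track a decision that is held fixed, but it does not make inertial agents hold their decisions long enough. For DLS on nonanticipating networks, the exact requirement is the burst condition (5). When agents are paced by their own estimates, eventual tracking suffices in every game with a pure equilibrium. We do not claim that the exponents in (6) are optimal, and we have not evaluated SP-DLS numerically.

## A Proofs and Analysis

### A.1 Preliminaries

All vector norms are maximum norms.

**Lemma 1 (Search without reachability).** *The search of Section 4.1, stopped after an independent geometric number of expansions, satisfies Assumption 1 in every game. For one unconstrained bit, the uncapped search terminates almost surely and satisfies Assumption 1 with $q=1$.*

*Proof.* The incumbent changes only through feasible strict improvements. Write $K=K_i$, and attach one exploration draw to each examination of a neighbor.

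While all draws succeed, the search is breadth-first search with repetitions, restarted at each improvement. Within $\sum_{d<K}K^d\le K^K$ expansions of a restart, it either finds an improvement or examines every other point of the cube. There are fewer than $2^K$ improvements, so $H=(2K)^K$ expansions produce a minimizer. This happens with probability at least $\mathbb P(\text{cap}\ge H)\,\epsilon_{\exp}^{KH}>0$, whatever the input.

For one bit, the first expansion already yields a minimizer, and the list never has more than one element. The trace tests require a cost strictly below that of previously examined points in the same trace box, so they are passed only finitely often. After that, the first failed exploration draw empties the list. ∎

**Lemma 2 (Tracking).** *Suppose Assumption 2 holds.*

*(i) For $s\le t\le u$, we have $\omega_j(s,u)\le\omega_j(s,t)\,\omega_j(t,u)$.*

*(ii) Let $z$ be binary and $e\ge0$. If $\|f_j(u)-z\|\le e$ for $s<u\le t$, then $\|\hat f^i_j(t)-z\|\le e+\omega_j(s,t)$ for all $i\ne j$.*

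*(iii) Under Assumption 3, $\mathbb E\,\omega_j(aB,bB)\le\exp(-\beta\sum_{a\le m<b}p_{j,m})$ for integers $0\le a\le b$. In particular, Assumption 4 holds.*

*Proof.* Let $\bar W_j$ be $W_j$ with row and column $j$ deleted. Because row $j$ of $W_j$ is $e_j^\top$, deletion commutes with taking products. Thus $\omega_j(s,t)$ is the maximum row sum of $\bar W_j(t-1)\cdots\bar W_j(s)$, which gives (i).

For (ii), set $d_i(u)=(\|\hat f^i_j(u)-z\|-e)^+\le1$ for $i\ne j$. Convexity and (2) give $d(u+1)\le\bar W_j(u)d(u)$ entrywise for $s\le u<t$. Iterating proves the claim.

For (iii), the factor $\omega_j(mB,(m+1)B)$ is always at most $1$, and it is at most $1-\beta$ on a successful block. Its conditional mean is therefore at most $1-\beta p_{j,m}$. Part (i) and successive conditioning give the bound. Since $\omega_j(aB,t)$ is nonincreasing in $t$ and its mean tends to zero, it tends to zero almost surely. For general $s$, choose $aB\ge s$ and use (i). ∎

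### A.2 Intermediate Results

When (5) fails, time can be cut into long intervals that each contain few successes.

**Lemma 3 (Sparse partition).** *Suppose $S_k(\rho)<\infty$. Take independent trials with success probabilities $p_m$, and let $Z(I)$ count the successes with index in $I$. For any $\lambda,\zeta\in(0,1)$, there are an integer $C\ge1$ and a deterministic partition of $\{0,1,\dots\}$ into consecutive finite intervals $J_0,J_1,\dots$ such that*

$$\sum_n\lambda^{|J_n|}\le\zeta,\qquad\sum_n\mathbb P(Z(J_n)>C)\le\zeta.$$

*Proof.* Construct consecutive intervals $I_n$ greedily. Give $I_n$ the least length $L_n\ge1$ for which $\mathbb P(Z(I_n)\ge k)\ge\rho^{L_n}$. This length is finite because every $p_m$ is positive. A union bound gives

$$\rho^{2L_n}\le\rho^{L_n}\,\mathbb P(Z(I_n)\ge k)\le\sum_{\substack{m_1<\dots<m_k\\ \text{in }I_n}}\rho^{m_k-m_1}p_{m_1}\cdots p_{m_k}.$$

Hence $\sum_n\rho^{2L_n}\le S_k(\rho)<\infty$.

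Let $I_n'$ be $I_n$ without its last element. By minimality, $\mathbb P(Z(I_n')\ge k)<\rho^{L_n-1}$. Conditioning on the position of the $k$th success and using independence,

$$\mathbb P(Z(I_n)>2k)\le\mathbb P(Z(I_n')\ge2k)\le\mathbb P(Z(I_n')\ge k)^2\le\rho^{2L_n-2}.$$

These probabilities are therefore summable.

Choose an integer $h$ with $\lambda^h\le\rho^2$, and merge the intervals in consecutive groups of $h$. Each merged interval $J$ satisfies

$$\lambda^{|J|}\le\sum_{I_n\subseteq J}\rho^{2L_n},\qquad \mathbb P(Z(J)>2kh)\le\sum_{I_n\subseteq J}\mathbb P(Z(I_n)>2k).$$

Both quantities are summable over $J$. Finally, merge enough initial intervals into one interval $J_0$ that $\lambda^{|J_0|}$ and both remaining sums are at most $\zeta/2$. Take $C=\max\{2kh,|J_0|\}$. ∎

We now turn to SP-DLS. Index the random draws by the level at which they are used. Define the *ideal process* by $y(1)=x(0)$, and let $y(r+1)$ result from the turn of the owner of $r$ when it is given the true profile $y(r)$. This process does not depend on the network. Write $\underline r(t)=\min_ir_i(t)$.

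**Lemma 4 (Exact simulation).** *Under Assumption 2, only agents at the minimum level pass the gate, and levels differ by at most one. An agent taking a turn forms the true current profile. If $\underline r(t)=r$, then $x(t)=y(r)$ when the owner of $r$ is at level $r$, and $x(t)=y(r+1)$ otherwise.*

*Proof.* Suppose agent $i$ passes the gate in step $t$ at level $r$. Fix $j\ne i$ and a coordinate $k$, and let $b$ be the bit to which this coordinate of $\hat f^i_j(t)$ rounds.

By (2), the coordinate is a convex combination of $1/2$ and the values $f_{jk}(u)$ with $u\le t$. Distance to $b$ is affine on $[0,1]$, so one of these values is at distance less than $1/(r+1)\le1/2$ from $b$. That value cannot be $1/2$. By (4), there is $u\le t$ with

$$x_{jk}(u)=b,\qquad r_j(u)\ge r. \tag{7}$$

In particular, $r_j(t)\ge r$ for every $j$. Only agents at the minimum level advance, so levels never differ by more than one.

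Now suppose that $i$ owns $r$. In (7) we have $r\le r_j(u)\le r_j(t)\le r+1$. Between times $u$ and $t$, agent $j$ can only have left level $r$, which it does not own. Thus $x_{jk}(t)=b$, and agent $i$ forms the true profile. No other agent takes a turn in this step, and turns occur in order of level. The last assertion follows by induction. ∎

**Lemma 5 (Progress).** *Suppose Assumption 2 holds. Let $s<s'<s''$, and suppose that $\omega(s,s')$ and $\omega(s',s'')$ are both less than $1/((r+1)(r+2))$. If $\underline r(s+1)\ge r$, then $\underline r(s''+1)\ge r+1$.*

*Proof.* Otherwise the minimum level equals $r$ throughout $[s+1,s''+1]$, and all levels there are $r$ or $r+1$. On this interval, every agent other than the owner of $r$ keeps its decision and transmits a vector within $1/(r+2)$ of it. By Lemma 2(ii), the owner's estimates at time $s'$ are within

$$\frac1{r+2}+\omega(s,s')<\frac1{r+1}$$

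of those decisions. The owner is therefore at level $r+1$ by time $s'+1$.

All decisions are then constant on $(s',s'']$. The same estimate shows that every agent still at level $r$ passes the gate in step $s''$, a contradiction. ∎

### A.3 Proof of Theorem 1

**Part (a).** By continuity and finiteness, there is $\xi>0$ such that, for all $i$ and $x\in\mathcal X$, every minimizer against an estimate within $\xi$ of $x_{-i}$ is a best response to $x_{-i}$.

Call a state *accurate* if $\|\hat f^i_j-x_j\|\le\xi$ for all $i,j$, including $i=j$. At an accurate state with $x\in\mathcal X_0$, strictness prevents any move, and (2) and (3) preserve accuracy by convexity. We call such a state *absorbed*.

*One burst.* Choose $\ell\ge1$ with $(1-\alpha)^\ell\le\xi/2$ and $(1-\beta)^\ell\le\xi/2$. Set

$$k=(D+1)\big((N+1)\ell+1\big),\qquad\rho=\epsilon_{\rm in}^{NB}.$$

Mark any blocks $m_1<\dots<m_k$, and divide them into $D+1$ consecutive groups of equal size. Prescribe the following events on all blocks from $m_1$ through $m_k$.

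- In each group, the $N\ell$ marked blocks that follow the first $\ell$ are successful, with $\ell$ of them assigned to each source.
- In the first step of a group's last marked block, if $x\notin\mathcal X_0$, agent $i(x)$ searches and obtains a minimizer.
- Apart from these searches, every agent is inertial in every step.

After the first $\ell$ marked blocks of a group, each $f_j$ is within $\xi/2$ of $x_j$. By Lemma 2(i) and (ii), the state is then accurate at the start of the group's last marked block. Either this state is absorbed, or the prescribed search lowers $V$. Since $V$ can fall at most $D$ times, the prescription forces absorption.

The network is nonanticipating. Given the past, an unmarked block therefore follows the prescription with probability at least $\rho$, and a marked block $m$ does so with probability at least $\rho(1-\epsilon_{\rm in})qp_m$. Given $\mathcal F_{m_1B}$, absorption by the end of block $m_k$ thus has probability at least

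$$c\,\rho^{m_k-m_1}p_{m_1}\cdots p_{m_k},\qquad c=\rho\big((1-\epsilon_{\rm in})q\big)^k.$$

*Many bursts.* Call $\rho^{m_k-m_1}\prod_lp_{m_l}$ the *weight* of the tuple and $[m_1,m_k]$ its *span*. Take any finite family of tuples with disjoint spans and total weight $U$. Successive conditioning bounds the probability of never being absorbed by $e^{-cU}$.

Suppose that this probability is positive. Then the total weight of every such family is at most some $U_0<\infty$.

Fix $d$, and classify the tuples with $m_k-m_1=d$ by their offsets $(m_l-m_1)_l$ and by the residue of $m_1$ modulo $d+1$. There are at most $2^d(d+1)$ classes, and the spans within a class are disjoint. Consequently

$$S_k(\rho/4)\le U_0\sum_{d\ge0}4^{-d}\,2^d(d+1)<\infty,$$

which contradicts (5).

**Part (b).** Apply Lemma 3 with

$$\lambda=\max\{1-\alpha,\ 1-(1-\epsilon_{\rm in})q\},\qquad\zeta=\min\{\kappa/3,\ 1/90\},$$

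and take $N=90C$.

*The game.* Let $c_1(x)=c_2(x)=\mathbb 1\{x_1=x_2\}$, and let $c_i(x)=x_i$ for $i\ge3$. The function $\mathbb 1\{x_1=x_2\}+\sum_{i\ge3}x_i$ is an exact potential. The two pure equilibria are strict, and every other profile has gap $1$. Start all decisions, frequencies, and estimates at $0$.

*The network.* Let $B=2$. In step $2m$, the graph is complete with probability $p_m$ and empty otherwise, independently over $m$. In step $2m+1$, the graph is empty unless $m$ is the last element of some $J_n$. In that case, agents $1$ and $2$ both have neighborhood $\{1,2,3\}$, and each agent $i\ge3$ has neighborhood $\{1,2,i\}$.

Every non-source row averages uniformly over the agent's neighborhood, which includes the agent itself. A complete graph in step $2m$ makes block $m$ successful for all sources with $\beta=1/N$. Hence this is a $p$-network.

For $j\in\{1,2\}$, induction shows that all agents other than $j$ share one estimate $u_j$ of $f_j$, and that

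$$u_j(t+1)=(1-w_t)u_j(t)+w_tf_j(t+1).$$

Here $w_t=0$ on an empty graph, $w_t=1/N$ on a complete graph, and $w_t=1/3$ in the last step of each $J_n$. For agents $1$ and $2$, the unique minimizer is $1$ when the estimate of the other is below $1/2$, and $0$ when it is above $1/2$.

*A reference orbit.* Define

$$z_0=0,\qquad b_n=\mathbb 1\{z_n<1/2\},\qquad z_{n+1}=\frac{2z_n+b_n}{3}.$$

Then $z_1=1/3$, and the recursion maps each of $[1/3,2/5]$ and $[5/9,3/5]$ into the other. Thus $|z_n-1/2|\ge5/90$ for all $n$.

*Play follows the orbit.* The blocks of $J_n$ contain $2|J_n|$ steps. Let $E$ be the event that, for every $n$:

- at most $C$ of these steps have a complete graph;
- agents $1$ and $2$ each search and obtain a minimizer at least once during the first $|J_n|$ of these steps.

Then $\mathbb P(E^c)\le\zeta+2\sum_n\lambda^{|J_n|}\le\kappa$.

We claim that on $E$, at the start of each $J_n$, we have $|u_j-z_n|\le3/90$ for $j=1,2$. This holds for $n=0$. Suppose it holds for $n$.

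The complete graphs in $J_n$ move $u_j$ by at most $C/N=1/90$ in total. Every estimate used for a decision by agents $1$ and $2$ during $J_n$ is thus within $4/90$ of $z_n$, and lies on the same side of $1/2$. Both agents therefore play $b_n$ by the middle of the interval and keep it. At the end of the interval, $|f_j-b_n|\le(1-\alpha)^{|J_n|}\le1/90$. The last step gives

$$|u_j-z_{n+1}|\le\frac23\cdot\frac4{90}+\frac13\cdot\frac1{90}=\frac3{90},$$

which proves the claim. On $E$, every interval ends with $x_1=x_2$, so play is outside $\mathcal X_0$ infinitely often.

**Part (c).** For nonincreasing $(p_m)$,

$$\rho^{k-1}\sum_{m\ge k-1}p_m^k\ \le\ S_k(\rho)\ \le\ (1-\rho)^{-(k-1)}\sum_mp_m^k.$$

The lower bound keeps only tuples of consecutive indices. The upper bound replaces each factor by $p_{m_1}$ and sums over the gaps.

So (5) fails exactly when $\sum_mp_m^k<\infty$ for some $k$. In that case monotonicity bounds $(m+1)p_m^k$, which gives $p_m=O(m^{-1/k})$. Conversely, if $p_m=O(m^{-a})$, the series converges for $k>1/a$. ∎

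### A.4 Proof of Theorem 2

Call the ideal process *settled at* $r>N$ if $y(r-N)=\dots=y(r)\in\mathcal X_\varepsilon$. Turn $r$ is then a search. Every tolerance is at least $\varepsilon$, so this turn makes no change and the process is settled at $r+1$. A settled process is therefore constant from then on.

**Part (a).** Assumption 4 and Lemma 5 give $\underline r(t)\to\infty$ almost surely. By Lemma 4, it suffices to show that the ideal process settles almost surely.

Fix $x^\star\in\mathcal X_\varepsilon$, and put $q_0=\min\{q,\,2^{-\max_iK_i}\}$. Consider the four restart sweeps of a stage $s\ge2$. We prescribe an outcome for each turn, and each prescribed outcome has conditional probability at least $q_0$.

Until the profile first changes, require every search to return a minimizer and every uniform draw to repeat the current decision.

Suppose nothing changes in the first two sweeps. Then every turn in the second sweep is a search that finds a best response and gains at most $\varepsilon$. The profile lies in $\mathcal X_\varepsilon$, and the process has settled.

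Otherwise, let the first change occur at turn $r$. For each $r'\in\{r+1,\dots,r+N\}$, the owner of $r$ has exactly one turn among $r'-N,\dots,r'-1$, and it changed its decision at that turn. Hence $y(r')\ne y(r'-N)$, and turn $r'$ is a uniform draw. Require these $N$ draws to produce the components of $x^\star$.

In the next $N$ turns, again require every draw to agree with $x^\star$. Searches make no change because $x^\star\in\mathcal X_\varepsilon$. The process has then settled, and all prescribed turns lie within the four sweeps.

Each stage $s\ge2$ thus settles the process with conditional probability at least $q_0^{4N}$. It follows that the process settles almost surely.

**Part (b).** *Number of levels.* Write $\gamma=\delta+\mu\le1$ for the least gap outside $\mathcal X_\varepsilon$. Any two profiles are joined by at most $N$ feasible unilateral changes, so (1) gives

$$\max\Phi-\min\Phi\le N(1+\delta)\le2N.$$

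Choose $s$ with $A\le2^s<2A$. Since $2^{-s}\le\mu/2$, the interval $[\delta+\mu/2,\gamma)$ contains a point $k2^{-s}$ with $0\le k<2^s$. Because $\varepsilon<\gamma$, the tolerance $\theta=\max\{\varepsilon,k2^{-s}\}$ lies in the same interval. Consider the corresponding run of $2^s$ sweeps in stage $s$.

By (1), each move in this run lowers $\Phi$ by more than $\theta-\delta\ge\mu/2$. The run therefore contains at most $4N/\mu$ moves.

Let $Y_l$ indicate that sweep $l$ of the run either starts in $\mathcal X_\varepsilon$ or contains a move. If a sweep starts outside $\mathcal X_\varepsilon$, some agent can gain at least $\gamma>\theta$. Unless another agent moves first, that agent moves at its turn with probability at least $q$. Thus $Y_l=1$ with conditional probability at least $q$, and

$$\mathbb E[e^{-Y_l}\mid\text{past}]\le1-q(1-e^{-1})\le e^{-q/2}.$$

If no sweep of the run starts in $\mathcal X_\varepsilon$, then $\sum_lY_l\le4N/\mu$. By Markov's inequality, this has probability at most

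$$\exp\big(4N/\mu-q2^s/2\big)\le\kappa.$$

A sweep of the run that starts in $\mathcal X_\varepsilon$ contains no move, so it settles the process. The number of levels through stage $s$ is

$$N\sum_{u=1}^s(4+4^u)\le\tfrac73N4^s\le10NA^2\le n.$$

Hence the ideal process is settled at $n+1$ with probability at least $1-\kappa$.

*Time per level.* Put $\Lambda=\beta^{-1}\log(12Nn^3/\kappa)$. Divide the blocks into consecutive windows, closing each window as soon as its sum of $p_m$ reaches $\Lambda$. Each window has sum at most $\Lambda+1$. By (6), the first $2n$ windows end by time $BM$.

Apply Lemma 2(iii), Markov's inequality, and a union bound over sources and windows. The probability that one of these windows has $\omega\ge1/((n+1)(n+2))$ is at most

$$2nN(n+1)(n+2)e^{-\beta\Lambda}\le\kappa.$$

Outside this event, Lemma 5 applied to successive pairs of windows gives $\underline r(BM+1)\ge n+1$. Lemma 4 and a union bound over the two failure events complete the proof. No independence between these events is needed. ∎

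### A.5 Proof of Proposition 1

By Assumption 1, almost surely every agent searches and obtains a minimizer infinitely often. Fix such a realization, and suppose that $x(t)=x$ for all $t\ge T$. Agent indices are taken modulo $3$.

Let $d_j$, $e_j$, and $e_j'$ be the distances from $x_j$ of $f_j$, $\hat f^{j+1}_j$, and $\hat f^{j+2}_j$, respectively. For $t\ge T$,

$$e_j(t+1)=(1-w)e_j(t)+w\,d_j(t+1),\qquad e_j'(t+1)=(1-w)e_j'(t)+w\,e_j(t).$$

Estimates of other agents stay in $(0,1)$, so $e_j(T)>0$. Since $d_j(t)=O((1-\alpha)^t)$ and $w<\alpha$, the recursions give

$$e_j(t)=\Theta\big((1-w)^t\big),\qquad e_j'(t)=\Theta\big(t(1-w)^t\big).$$

On an odd ring, some agent $i$ has $x_i=x_{i-1}$. For all large $t$, its estimated cost of keeping $x_i$ is at least $1-e_{i-1}(t)+e'_{i+1}(t)$, which exceeds $1$. The estimated costs of its two decisions sum to $2$, so $1-x_i$ is the unique minimizer. Agent $i$ eventually switches, a contradiction. ∎
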